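\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathcal{S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Experiment Length for Finding the Dimension\\ of a Nondegenerate Jump Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long a jump linear system (JLS) with hidden i.i.d.\ switching must be run before its inputs and outputs reveal its state dimension $n$. Under their orthogonal differentiability condition, Sarkar, Roozbehani and Dahleh obtained $n$ from the exact second moments of experiments of length $2n^2+2n-3$. We show that, under this condition alone, the optimal worst-case length is exactly $n^2$ for every $n\ge3$. A rank test attains it. The lower bound holds for all procedures: we construct systems of dimensions $n$ and $n-1$, with $O(n^4)$ modes, whose complete input--output laws agree for $n^2-1$ steps. For the rank-minimization value that those authors use to count modes, the optimal length is exactly $n^2+n$ when $n\ge2$. We also extend the rank test to moments of any order, under a corresponding nondegeneracy condition that can hold when orthogonal differentiability fails.
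\end{abstract}

\section{Introduction}

A jump linear system is a linear system whose state matrix is drawn at each step from a finite list of modes. Such models describe plants and networks subject to abrupt random changes~\cite{costa}. In this paper the draws are independent and identically distributed, and the experimenter never sees them.

For a linear time-invariant (LTI) system, the minimal dimension $n$ is the rank of a Hankel matrix built from $2n-1$ Markov parameters~\cite{ho,tether}. The shortest single experiment that identifies an LTI system is studied in~\cite{camlibel}. Linear bounds of the same type hold for probabilistic automata~\cite{paz}, and much shorter windows suffice for generic hidden Markov models~\cite{huang}.

For switched systems with an observed switching signal there is a developed realization theory, in which switching words of length linear in $n$ suffice~\cite{pbs,pv,rouphael}. Finite-sample results for unknown order appear in~\cite{srd19}. When the switching signal is a control, Mason and Girard~\cite{mason} give tight quadratic bounds on the length of a controllable sequence. Xing et al.~\cite{xing} identify the second-moment dynamics of a system with hidden multiplicative noise when the state is measured.

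The closest work is that of Sarkar, Roozbehani and Dahleh~\cite{srd}, where both state and modes are hidden. They excite independent copies of the system for $T$ steps and collect the second moments of the next $T$ outputs in a matrix $Y_O$. They assume mean-square stability, weak controllability and observability, exact expectations, and orthogonal differentiability. Their Theorem~1 states that
\[
\rank Y_O=\tfrac12 n(n+1)\qquad\text{for } T\ge n^2+n-1 .
\]
This uses experiments of length $2n^2+2n-3$. Their Theorem~2 uses one more step to count modes through a rank-minimization problem. We call the value of that problem the \emph{mode rank}.

We keep only exact expectations and orthogonal differentiability, and find the optimal worst-case value of each bound.
\begin{center}
\begin{tabular}{lcc}
 & sufficient in~\cite{srd} & necessary and sufficient\\ \hline
$T$ for the rank formula & $n^2+n-1$ & $n(n+1)/2$\\
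length for the dimension ($n\ge3$) & $2n^2+2n-3$ & $n^2$\\
length for the mode rank ($n\ge2$) & $2n^2+2n-2$ & $n^2+n$
\end{tabular}
\end{center}
The main work is necessity in the last two rows. Since linear length suffices when the modes are observed, one might expect higher moments, likelihoods or feedback to remove the quadratic cost. In the worst case they cannot save one step, however many copies are available. Our examples have one input, one output and $O(n^4)$ modes. They are controllable and observable when all switching sequences are pooled. If these properties are required along a single sequence, we prove the same thresholds for procedures that use a bounded number of copies.

The upper bounds use the factorization of~\cite{srd} and the classical argument that an increasing chain of subspaces must stabilize. We prove them for moments of every order. The lower bounds use the classical expansion of the moments of a tridiagonal matrix over lattice paths~\cite{flajolet,gragg}. The new step is to make the whole input--output law of a JLS obey such an expansion, with weights that are the same in two different dimensions.

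Sections~\ref{sec:not} and~\ref{sec:model} fix notation and the model. Section~\ref{sec:alg} gives the algorithms, Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:con} concludes.

\section{Mathematical Notation}\label{sec:not}

The space of real symmetric $n\times n$ matrices is $\Sym_n$, with the trace inner product and its norm. The space $\mathcal P_q$ of homogeneous polynomials of degree $q$ on $\R^n$ has dimension
\[
D_q(n)=\binom{n+q-1}{q},\qquad\text{and we put}\quad D(n)=D_2(n)=\tfrac12n(n+1).
\]
Note that $D(n)+D(n-1)=n^2$. A product of spaces of polynomials means the span of all products. We write $t_+=\max(t,0)$, and $\delta_x$ for the unit mass at $x$. All measures are finitely supported and may be signed. The pseudoinverse of $U$ is $U^\dagger$. A vector is \emph{cyclic} for an operator if its iterates span the space.

\section{System Model}\label{sec:model}

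A JLS of dimension $n$ is a system
\begin{equation}\label{eq:jls}
x_{t+1}=M_tx_t+Bu_t,\qquad y_t=Cx_t,\qquad x_0=0 .
\end{equation}
Here $B\in\R^{n\times p}$ and $C\in\R^{m\times n}$ are nonzero. The $M_t$ are independent copies of a random matrix $M$ that takes finitely many values $A_1,\dots,A_s$, the modes. We have
\begin{equation}\label{eq:G}
y_t=\sum_{j<t}G_{tj}u_j,\qquad G_{tj}=CM_{t-1}\cdots M_{j+1}B .
\end{equation}
An \emph{experiment of length $L$} applies $u_0,\dots,u_{L-1}$ to a fresh copy of~\eqref{eq:jls} and records $y_1,\dots,y_L$. Inputs may be randomized and may depend on everything recorded so far.

\begin{definition}
Two JLSs are \emph{$L$-equivalent} if their random arrays $(G_{tj})_{0\le j<t\le L}$ have the same joint law.
\end{definition}

By~\eqref{eq:G}, any number of experiments of length $L$ on two $L$-equivalent systems produce identically distributed data.

The random observability and controllability matrices are
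\[
O_T=\begin{bmatrix}C\\ CM_0\\ \vdots\\ CM_{T-2}\cdots M_0\end{bmatrix},\qquad
K_T=[\,M_{T-1}\cdots M_1B,\ \dots,\ M_{T-1}B,\ B\,].
\]
They define two subspaces of $\mathcal P_q$:
\[
W_T^q=\spn\{x\mapsto\E(v^\top O_Tx)^q: v\in\R^{mT}\},\qquad
V_T^q=\spn\{x\mapsto\E(x^\top K_Tu)^q: u\in\R^{pT}\}.
\]

\begin{definition}
A JLS is \emph{nondegenerate of order $q\ge1$} if $W_T^q=V_T^q=\mathcal P_q$ for some $T$.
\end{definition}

\begin{remark}
Order $2$ is the orthogonal differentiability of~\cite[Assumption~4]{srd}. That condition asks the maps $X\mapsto\E[O_TXO_T^\top]$ and $X\mapsto\E[K_T^\top XK_T]$ to separate distinct, mutually orthogonal, positive semidefinite matrices. Every symmetric matrix is a difference of two orthogonal positive semidefinite matrices. So the condition says that both maps are injective on $\Sym_n$, which by duality means $W_T^2=V_T^2=\mathcal P_2$. We order the factors of $K_T$ so that $x_T=K_Tu$, as the input--output factorization in~\cite{srd} requires.
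\end{remark}

Nondegeneracy of any order implies that the rows of all possible values of $O_T$ span $\R^n$, since otherwise $W_T^q$ would have a nonzero common zero. The same holds for the columns of $K_T$.

The \emph{second-moment operator} of the JLS is $S(X)=\E[MXM^\top]$, acting on $\Sym_n$.

\begin{definition}
The \emph{mode rank} is the least $k$ for which $S$ is similar, as an operator on $\Sym_n$, to a map $X\mapsto\sum_{i=1}^kQ_iXQ_i^\top$ with $Q_i\in\R^{n\times n}$.
\end{definition}

Equivalently, it is the least rank of the positive semidefinite matrix $\sum_i\mathrm{vec}(Q_i)\mathrm{vec}(Q_i)^\top$ over these representations. This is the rank-minimization problem of~\cite{srd}, posed on $\Sym_n$, where the data live. The mode rank is at most $s$. Equality is the minimality property used in the proof of~\cite[Theorem~2]{srd}. We do not assume it.

\section{Algorithmic Setup}\label{sec:alg}

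As in~\cite{srd}, we work with exact expectations. Remark~\ref{rem:samples} treats finitely many copies.

Fix $q,a,b\ge1$ and a finite set $\mathcal U\subset\R^{pa}$ such that the tensors $u^{\otimes q}$, $u\in\mathcal U$, span all symmetric $q$-tensors. For $u\in\mathcal U$, apply $(u_0,\dots,u_{a-1})=u$ followed by zeros, and let $y_+=(y_a,\dots,y_{a+b-1})$. Define
\[
Y_q(a,b)=\big[\,\E\, y_+^{\otimes q}\,\big]_{u\in\mathcal U}.
\]
This needs experiments of length $a+b-1$. The matrix $Y_O$ of~\cite{srd} is $Y_2(T,T)$. Using $(y_{T+1},\dots,y_{2T})$ in place of $y_+$ gives a matrix $Y_O^+$, which needs length $2T$.

\begin{algo}[Dimension]\label{alg:dim}
Given an order $q$ and a length $L$:
\begin{enumerate}
\item Set $a=\lceil(L+1)/2\rceil$ and $b=\lfloor(L+1)/2\rfloor$.
\item Return the least $k\ge0$ with $D_q(k)\ge\rank Y_q(a,b)$.
\end{enumerate}
\end{algo}

The second step rounds up, so the rank need not have reached its final value. The next algorithm is that of~\cite{srd}. Its last step remains a nonconvex problem.

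\begin{algo}[Mode rank]\label{alg:mode}
Given $T$:
\begin{enumerate}
\item Find $n$ from $\rank Y_O=D(n)$, and take a rank factorization $Y_O=UV$.
\item Return the least $k$ such that $U^\dagger Y_O^+V^\dagger$ is similar to some map $X\mapsto\sum_{i=1}^kQ_iXQ_i^\top$ on $\Sym_n$.
\end{enumerate}
\end{algo}

\section{Main Results}\label{sec:main}

\subsection{Sufficient lengths}

\begin{proposition}\label{prop:growth}
For any JLS, the spaces $W_T^q$ and $V_T^q$ increase with $T$. Denoting their unions by $W_\infty^q$ and $V_\infty^q$, we have
\begin{align*}
\dim W_T^q&\ge\min\{\dim W_\infty^q,\ D_q(\rank C)+T-1\},\\
\dim V_T^q&\ge\min\{\dim V_\infty^q,\ D_q(\rank B)+T-1\}.
\end{align*}
\end{proposition}

\begin{proof}
Let $\mathcal L$ be the span of the linear forms $x\mapsto(Cx)_i$. By polarization, $W_T^q$ is spanned by the polynomials
\[
x\mapsto\E\prod_{i=1}^q\psi_i(M_{t_i-1}\cdots M_0x),\qquad \psi_i\in\mathcal L,\quad 0\le t_i<T .
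\]
So the spaces increase, and $W_1^q=\mathcal L^q$ has dimension $D_q(\rank C)$. Let $W_T^0$ be the constants, and put $(\Phi P)(x)=\E P(Mx)$. If some $t_i$ is zero, that factor leaves the expectation. Otherwise we condition on $M_0$. This gives
\begin{equation}\label{eq:rec}
W_{T+1}^q=\mathcal L\,W_{T+1}^{q-1}+\Phi W_T^q .
\end{equation}
Let $T_q$ be the first $T\ge1$ with $W_T^q=W_\infty^q$. It suffices to prove
\begin{equation}\label{eq:claim}
\dim(W_T^q/\mathcal L^q)\ge T-1\qquad(1\le T\le T_q).
\end{equation}
We use induction on $q$. For $q=0$ we have $T_0=1$, and there is nothing to prove.

Let $q\ge1$ and fix a nonzero $\psi\in\mathcal L$. Choose coordinates in which $\mathcal L$ is spanned by some of the variables. If $\psi P$ involves only those variables, then so does $P$. Hence multiplication by $\psi$ embeds $W_T^{q-1}/\mathcal L^{q-1}$ in $W_T^q/\mathcal L^q$. This proves the inequality in~\eqref{eq:claim} for $T\le T_{q-1}$.

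For $T\ge T_{q-1}$ we have $\mathcal LW_{T+1}^{q-1}=\mathcal LW_T^{q-1}\subset W_T^q$. Then~\eqref{eq:rec} gives $W_{T+1}^q=W_T^q+\Phi W_T^q$. If two consecutive spaces in this range coincide, they are $\Phi$-invariant and the sequence stays constant. So the dimension grows at each step from $T_{q-1}$ until $T_q$, which proves~\eqref{eq:claim}.

Finally, reversing the order of the i.i.d.\ modes shows that $V_T^q$ is the space $W_T^q$ of the system with random matrix $M^\top$ and output matrix $B^\top$.
\end{proof}

\begin{theorem}\label{thm:upper}
Every JLS of dimension $n$ has $\rank Y_q(a,b)\le D_q(n)$. Suppose that it is nondegenerate of order $q$, and put
\[
a^*=D_q(n)-D_q(\rank B)+1,\qquad b^*=D_q(n)-D_q(\rank C)+1 .
\]
Then
\begin{equation}\label{eq:rank}
\rank Y_q(a,b)\ge D_q(n)-(a^*-a)_+-(b^*-b)_+ ,
\end{equation}
and the following hold.
\begin{enumerate}
\item[(a)] $\rank Y_q(T,T)=D_q(n)$ for all $T\ge D_q(n)$.
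\item[(b)] If $0\le r<n$ and $L\ge D_q(n)+D_q(r)$, Algorithm~\ref{alg:dim} returns a value in $\{r+1,\dots,n\}$. For $q=2$ and $L\ge n^2$ it returns $n$.
\item[(c)] If $q=2$ and $T\ge D(n)$, Algorithm~\ref{alg:mode} returns the mode rank.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $x_a=K_au$ and $y_+=Ox_a$. Here $O$ is a copy of $O_b$ built from $M_a,\dots,M_{a+b-2}$, so it is independent of $K_a$. Therefore $Y_q(a,b)=\mathcal O\mathcal K$, where $\mathcal K$ has columns $\E(K_au)^{\otimes q}$ and $\mathcal O$ is the restriction of $\E O^{\otimes q}$ to the symmetric $q$-tensors over $\R^n$. This space has dimension $D_q(n)$, which gives the upper bound.

Pairing with $q$th tensor powers of vectors shows that $\rank\mathcal K=\dim V_a^q$ and $\rank\mathcal O=\dim W_b^q$. By Sylvester's rank inequality,
\[
\rank Y_q(a,b)\ge\dim V_a^q+\dim W_b^q-D_q(n).
\]
Proposition~\ref{prop:growth} now gives~\eqref{eq:rank}. Since $a^*,b^*\le D_q(n)$, part (a) follows.

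In (b), if $L+1\ge2D_q(n)$, the rank is $D_q(n)$. Otherwise $a,b\le D_q(n)$, and the rank is at least $L+1-D_q(n)>D_q(r)$.

In (c), $\mathcal O$ is injective on $\Sym_n$ and $\mathcal K$ maps onto $\Sym_n$. Since $x_{T+1}=M_Tx_T$, we have $Y_O^+=\mathcal OS\mathcal K$. Any rank factorization of $Y_O$ has $U=\mathcal OZ$ and $V=Z^{-1}\mathcal K$ with $Z$ invertible. Hence $U^\dagger Y_O^+V^\dagger=Z^{-1}SZ$.
\end{proof}

In particular, a nondegenerate JLS has the least dimension among all JLSs with its input--output law.

\begin{example}[Part (a) is sharp for $q=2$]\label{ex:two}
Let $\Lambda$ be diagonal, with the reciprocals of the first $n$ primes as entries. Let $M=\pm\Lambda$ with equal probabilities, and let $B=C^\top$ be the all-ones vector. Since $\E M=0$, \eqref{eq:rec} gives $W_T^2=V_T^2=\spn\{(C\Lambda^tx)^2:0\le t<T\}$. The products $\Lambda_{ii}\Lambda_{jj}$, $i\le j$, are distinct, so this space has dimension $\min\{T,D(n)\}$ by the Vandermonde determinant. The system is therefore nondegenerate of order $2$, and $\rank Y_O<D(n)$ whenever $T<D(n)$.
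\end{example}

\begin{example}[Higher orders cover new systems]
Let $\nu$ be uniform on $\{-2,\dots,2\}^n$. Monomials of degree at most $3$ are linearly independent on this grid. So it carries signed measures $\nu_\alpha$, indexed modulo $D_3(n)$, whose moments of degree at most $2$ vanish and whose third-moment tensors form an orthonormal basis of the symmetric tensors containing $e_1^{\otimes3}$. Take $B=C^\top=e_1$ and $M=\xi\eta^\top$, where $(\xi,\eta)$ has law $\nu\otimes\nu+\varepsilon\sum_\alpha\nu_{\alpha+1}\otimes\nu_\alpha$ for a small $\varepsilon>0$.

In this basis $\E M^{\otimes3}$ is $\varepsilon$ times a cyclic shift. So the system is nondegenerate of order $3$, and Theorem~\ref{thm:upper} recovers $n$. However, $\E M=0$ and $S(X)$ is a constant multiple of $\mathrm{tr}(X)I$. By~\eqref{eq:rec}, $W_T^2\subset\spn\{x_1^2,\|x\|^2\}$, so $\rank Y_O\le2$ for every $T$ and $n$.
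\end{example}

\subsection{Systems that agree for a long time}

Fix $2\le r\le n$. We construct systems in each dimension $d\in\{r,n\}$. Put $k=d-1$, and let $\bar k=n+r-d-1$ be the corresponding number for the other dimension. Number the coordinates of $\R^d$ from $0$ to $k$, and call $1,\dots,k$ the \emph{hidden} coordinates. We take
\[
B=e_0,\qquad C=e_0^\top,\qquad M=\xi\eta^\top,\qquad \xi=(\xi_0,z),\quad\eta=(\eta_0,\zeta).
\]
It remains to choose the law of $(\xi,\eta)$.

Let $\tau$ be uniform on $\{0,\pm1\}$. Let $\pi_k$ be uniform on the vectors of $\{0,\pm1\}^k$ with at most two nonzero entries. Let $\rho_k$ be the law of the inner product of two independent samples from $\pi_k$. Let $\varphi$ be the law of a sample from $\pi_k$ multiplied by an independent scalar with law $\rho_{\bar k}$. This scalar will make the two dimensions look alike. Both $\pi_k$ and $\varphi$ are invariant under permutations and sign changes of coordinates. Since $\rho_{\bar k}(\{1\})>0$, the support of $\varphi$ contains that of $\pi_k$.

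Define measures on $\R\times\R^k$ by
\[
f_0=\tau\otimes\varphi,\qquad g_0=\tau\otimes\pi_k,\qquad
f_1=\delta_0\otimes(\varphi-\delta_0),\qquad g_1=\delta_0\otimes(\pi_k-\delta_0).
\]
For $\alpha\ge2$, let $f_\alpha=g_\alpha$ run through the measures
\[
h_{ij}=\frac14\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,\delta_{\sigma e_i+\sigma'e_j}\quad(0\le i<j\le k),\qquad
h_v=\frac12\sum_{j=1}^kv_j(\delta_{e_j}+\delta_{-e_j}),
\]
where $v$ runs through an orthonormal basis of $\{v\in\R^k:\sum_jv_j=0\}$. There are $2+\binom d2+(d-2)=D(d)$ indices in all, numbered $0,\dots,D(d)-1$. For $d=n$ we extend the basis used for $d=r$. We list the measures $h$ coming from $\R^r\subset\R^n$ first, in the same order in both dimensions.

Call a $D(d)\times D(d)$ matrix $R$ \emph{admissible} if $R_{00}=1$, the rest of row and column $0$ vanishes, and all other entries have absolute value at most $\varepsilon_0$. Put
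\begin{equation}\label{eq:mu}
\mu_R=\sum_{\alpha,\beta}R_{\alpha\beta}\,f_\alpha\otimes g_\beta .
\end{equation}
For $\alpha\ge1$, the measures $f_\alpha$ and $g_\alpha$ have mass zero, and their supports lie in those of $f_0$ and $g_0$ respectively. We can therefore fix $\varepsilon_0>0$ so that, for every admissible $R$, $\mu_R$ is a probability measure with the same support as $f_0\otimes g_0$. Let $\Sigma_d(R)$ be the JLS with $(\xi,\eta)\sim\mu_R$. It has $O(d^4)$ modes.

Let $\Gamma_{\beta\alpha}$ be the image of $g_\beta\otimes f_\alpha$ under the map
\begin{equation}\label{eq:link}
(\eta,\xi)\mapsto(\eta_0,\ \xi_0,\ \zeta^\top z)\in\R^3 .
\end{equation}

\begin{lemma}\label{lem:pair}
\begin{enumerate}
\item[(a)] The marginals of $f_\alpha$ and $g_\alpha$ on coordinate $0$ equal $\tau$ for $\alpha=0$ and vanish for $\alpha\ge1$.
\item[(b)] $\Gamma_{\beta\alpha}=0$ unless $\alpha=\beta$ or $\alpha,\beta\in\{0,1\}$.
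\item[(c)] For $\alpha,\beta<D(r)$, the measure $\Gamma_{\beta\alpha}$ is the same for $d=r$ and $d=n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $h_{ij}$, sum over $\sigma'$. The measures $f_1$, $g_1$ and $h_v$ have mass zero and are supported where coordinate $0$ vanishes.

(b) The map~\eqref{eq:link} is unchanged if we flip the sign of the same hidden coordinate in both arguments. Flipping coordinate $l\ge1$ negates $h_{ij}$ when $l\in\{i,j\}$, and fixes every other measure in our lists. The sets $\{i,j\}\setminus\{0\}$ are nonempty and distinct. So if $h_{ij}$ is paired with a different measure, some flip negates exactly one of the two. The image measure then equals its own negative and is zero.

The measures with index $0$ or $1$ are invariant under permutations of the hidden coordinates. Their pairings with $\delta_{e_j}+\delta_{-e_j}$ thus do not depend on $j\ge1$, and their pairings with $h_v$ vanish because $\sum_jv_j=0$. Finally, the pairing of $h_v$ with $h_{v'}$ is
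\[
(v^\top v')\;\delta_0\otimes\delta_0\otimes\big(\tfrac12\delta_1+\tfrac12\delta_{-1}-\delta_0\big),
\]
which is zero for distinct basis vectors.

(c) For $\alpha=\beta\ge2$ the same measure is used in both dimensions. Under $g_0\otimes f_0$, the variable $\zeta^\top z$ is a product of independent variables with laws $\rho_{r-1}$ and $\rho_{n-1}$, for either value of $d$. Call its law $\rho$. Then
\begin{align*}
\Gamma_{00}&=\tau\otimes\tau\otimes\rho, & \Gamma_{01}&=\tau\otimes\delta_0\otimes(\rho-\delta_0),\\
\Gamma_{10}&=\delta_0\otimes\tau\otimes(\rho-\delta_0), & \Gamma_{11}&=\delta_0\otimes\delta_0\otimes(\rho-\delta_0).
\end{align*}
None of these depends on $d$.
\end{proof}

Put $c=D(r)-1\ge2$, and consider the directed cycle
\[
c\to c+1\to\dots\to D(n)-1\to c .
\]
It has $D(n)-D(r)+1$ edges, and is a loop when $r=n$. Let $Z$ be the $D(n)\times D(n)$ matrix with $Z_{\alpha\beta}=1$ for each edge $\beta\to\alpha$ and zeros elsewhere.

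\begin{proposition}\label{prop:walk}
Let $R$ be a tridiagonal admissible matrix of size $D(r)$. Pad it with zeros to size $D(n)$, and suppose that $R+\varepsilon Z$ is admissible. Then $\Sigma_r(R)$ and $\Sigma_n(R+\varepsilon Z)$ are $(D(n)+D(r)-1)$-equivalent.
\end{proposition}

\begin{proof}
An experiment of length $\ell+1$ involves the modes $M_i=\xi^i(\eta^i)^\top$ for $1\le i\le\ell$. We have $G_{t,t-1}=1$, and for $j\le t-2$,
\[
G_{tj}=\xi_0^{t-1}\,\eta_0^{j+1}\prod_{i=j+1}^{t-2}\big(\eta_0^{i+1}\xi_0^i+(\zeta^{i+1})^\top z^i\big).
\]
So the array $G$ is a function, the same in both dimensions, of the record
\[
\eta_0^1,\qquad\big(\eta_0^{i+1},\ \xi_0^i,\ (\zeta^{i+1})^\top z^i\big)_{1\le i<\ell},\qquad\xi_0^\ell .
\]
Expand each of the $\ell$ independent mode laws by~\eqref{eq:mu}. The parts of the record depend on the disjoint groups $\eta^1$, $(\eta^{i+1},\xi^i)$ and $\xi^\ell$. For the larger system, the law of the record is therefore
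\begin{equation}\label{eq:walk}
\sum_{\alpha_1,\beta_1,\dots,\alpha_\ell,\beta_\ell}\ \prod_{i=1}^\ell(R+\varepsilon Z)_{\alpha_i\beta_i}\;\;
\bar g_{\beta_1}\otimes\Gamma_{\beta_2\alpha_1}\otimes\dots\otimes\Gamma_{\beta_\ell\alpha_{\ell-1}}\otimes\bar f_{\alpha_\ell},
\end{equation}
where a bar denotes the marginal on coordinate $0$. Expand the product, choosing $R$ or $\varepsilon Z$ at each step $i$. By Lemma~\ref{lem:pair}(a) and (c), the terms that never use $Z$ sum to the law of the record for $\Sigma_r(R)$. We show that any other nonzero term has $\ell\ge D(n)+D(r)-1$.

In a nonzero term, Lemma~\ref{lem:pair}(a) forces $\beta_1=\alpha_\ell=0$. Admissibility then forces $\alpha_1=\beta_\ell=0$. By Lemma~\ref{lem:pair}(b), $\beta_{j+1}=\alpha_j$ unless both lie in $\{0,1\}$.

Let $i$ and $i'$ be the first and last steps that use $Z$. We have $\beta_2\le1$. Since $R$ is tridiagonal, induction gives $\beta_j\le j-1$ for $j\le i$. All indices at steps before $i$ are at most $c$, so $\beta_i=c$, and hence $i\ge c+1$. The same argument, run backward from step $\ell$, gives $i'\le\ell-c$. The only way to leave an index larger than $c$ is along the cycle, so the term traverses the whole cycle. Thus $i'-i\ge D(n)-D(r)$. Adding these bounds gives
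\[
\ell\ge2c+1+D(n)-D(r)=D(n)+D(r)-1 .
\]
The two laws therefore agree when $\ell+1=D(n)+D(r)-1$.
\end{proof}

\begin{lemma}\label{lem:S}
There is an orthonormal basis $(E_\alpha)$ of $\Sym_d$, with $E_0=e_0e_0^\top$, in which the second-moment operator of $\Sigma_d(R)$ has matrix
\begin{equation}\label{eq:J}
w\tilde w^\top+\Delta .
\end{equation}
The vectors $w,\tilde w$ do not depend on $R$. They are positive in positions $0,1$ and zero elsewhere. Row and column $0$ of $\Delta$ vanish, and for $\alpha,\beta\ge1$ the entry $\Delta_{\alpha\beta}$ is a fixed positive multiple of $R_{\alpha\beta}$. If $E_0$ is cyclic for $S$ and for its adjoint $S^*$, then $\Sigma_d(R)$ is nondegenerate of order $2$.
\end{lemma}

\begin{proof}
Let $F_\alpha=\int\xi\xi^\top df_\alpha$ and $H_\alpha=\int\eta\eta^\top dg_\alpha$. Then
\[
S(X)=\sum_{\alpha,\beta}R_{\alpha\beta}\langle H_\beta,X\rangle F_\alpha .
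\]
By symmetry, $F_1$ and $H_1$ are positive multiples of $\diag(0,I_k)$. Also $F_0=\frac23E_0+F_1$ and $H_0=\frac23E_0+H_1$. The second moment of $h_{ij}$ is $e_ie_j^\top+e_je_i^\top$, and that of $h_v$ is $\diag(0,v)$. Hence $E_0$ and the matrices $E_\alpha=F_\alpha/\|F_\alpha\|$, $\alpha\ge1$, form an orthonormal basis. Formula~\eqref{eq:J} holds with $w,\tilde w$ the coordinate vectors of $F_0,H_0$, and with $\Delta_{\alpha\beta}=\|F_\alpha\|\|H_\beta\|R_{\alpha\beta}$ for $\alpha,\beta\ge1$.

For the last claim, $V_T^2$ and $W_T^2$ contain the quadratic forms of $S^tE_0$ and $(S^*)^tE_0$ respectively, for all $t<T$.
\end{proof}

\subsection{Necessary lengths}

\begin{theorem}\label{thm:lower}
Among single-input, single-output, mean-square stable JLSs that are nondegenerate of order $2$ and have $O(n^4)$ modes, there exist:
\begin{enumerate}
\item[(a)] for any $2\le r<n$, systems of dimensions $r$ and $n$ that are $(D(n)+D(r)-1)$-equivalent;
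\item[(b)] for any $n\ge2$, two systems of dimension $n$ that are $(n^2+n-1)$-equivalent and have different mode ranks.
\end{enumerate}
\end{theorem}

\begin{proof}
Stability can be arranged at the end, by multiplying all modes of both systems by one small positive constant. This preserves equivalence, cyclicity and mode rank. We also use a standard fact: the first basis vector is cyclic for any matrix that has a nowhere zero subdiagonal and vanishes below it.

(a) Take $R_{00}=1$ and $R_{\alpha,\alpha+1}=R_{\alpha+1,\alpha}=\varepsilon_0$ for $1\le\alpha<c$, with zeros elsewhere. Take $\varepsilon=\varepsilon_0$. Proposition~\ref{prop:walk} gives the equivalence. For both systems, the matrix~\eqref{eq:J} has a nowhere zero subdiagonal and vanishes below it. So does its transpose, once we reverse the order of the indices $c+1,\dots,D(n)-1$ in the larger system. Lemma~\ref{lem:S} gives nondegeneracy.

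(b) Take $r=n$. Rescaling $E_0$ leaves $\Delta$ unchanged and turns $w\tilde w^\top$ into a symmetric matrix $vv^\top$, with $v_0,v_1>0$ and all other entries of $v$ zero.

We first choose $\Delta$ to make the mode rank $1$. For $0<\lambda<1$, put $\lambda_i=\lambda^{3^{i-1}-1}$ for $1\le i\le n$. The $D(n)$ products $\lambda_i\lambda_j$, $i\le j$, are distinct, and $\lambda_1^2=1$. Give mass $\omega\in(0,1)$ to the point $1$, and spread mass $1-\omega$ equally over the other products.

The ratio of the standard deviation to the mean of this distribution extends continuously to $\lambda=0$, where it equals $\sqrt{(1-\omega)/\omega}$. This function is strictly decreasing and takes the value $v_1/v_0$ at some $\omega_0\in(0,1)$. So for small $\lambda$ we can choose $\omega$ to make the ratio exactly $v_1/v_0$, with $\omega\to\omega_0$ as $\lambda\to0$. Multiply the atoms by the constant $\kappa>0$ that makes the mean $v_0^2$. Then $\kappa\to v_0^2/\omega_0$.

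Let $J$ be the Jacobi matrix of the resulting distribution, that is, the matrix of multiplication by the variable in the basis of orthonormal polynomials. It is symmetric and tridiagonal with positive subdiagonal, and its eigenvalues are $\kappa\lambda_i\lambda_j$. Its entries $J_{00}$ and $J_{01}$ are the mean $v_0^2$ and the standard deviation $v_0v_1$. As $\lambda\to0$, $J$ stays bounded and all but one of its eigenvalues tend to $0$. Every limit point is thus symmetric of rank one, with the same row $0$ as $vv^\top$. Hence $J\to vv^\top$.

Fix $\lambda$ so small that $\Delta=J-vv^\top$ comes from a tridiagonal admissible $R$ whose entries other than $R_{00}$ are less than $\varepsilon_0$ in absolute value. The operator $S$ of $\Sigma_n(R)$ is similar to $J$. So it is similar to $X\mapsto QXQ^\top$ with $Q=\sqrt\kappa\diag(\lambda_1,\dots,\lambda_n)$, and the mode rank is $1$.

By Proposition~\ref{prop:walk}, $\Sigma_n(R+\varepsilon Z)$ is $(n^2+n-1)$-equivalent to $\Sigma_n(R)$ for small $\varepsilon$. Its second-moment operator is similar to $J_t=J+te_ce_c^\top$, where $t$ is a fixed positive multiple of $\varepsilon$. Both systems are nondegenerate of order $2$ by Lemma~\ref{lem:S}. It remains to show that the mode rank exceeds $1$ for all but finitely many $t$.

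If the mode rank is at most $1$, the characteristic polynomial of $J_t$ lies in
\[
\mathcal V=\Big\{\prod_{i\le j}(x-\chi_i\chi_j):\ \chi\in\mathbb C^n\Big\}.
\]
This set is constructible, by Chevalley's theorem. It is closed in the Euclidean topology, because bounded coefficients force the roots $\chi_i^2$ to be bounded. Hence it is an algebraic set. The characteristic polynomial of $J_t$ is affine in $t$, so it lies in $\mathcal V$ either for all $t$ or for finitely many.

Suppose it lies in $\mathcal V$ for some $t>0$, and let $\chi_1$ have the largest modulus. All eigenvalues of $J_t$ are at least $\lambda_{\min}(J)>0$. The largest is $\chi_1^2$, and it is at least $t$. By interlacing, the others are at most $\lambda_{\max}(J)$. Therefore
\[
t\,\lambda_{\min}(J)\le\chi_1^2\chi_2^2=(\chi_1\chi_2)^2\le\lambda_{\max}(J)^2 .
\]
This fails for large $t$, so only finitely many $t$ are exceptional.
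\end{proof}

\begin{corollary}\label{cor:exact}
Consider the JLSs of dimension at most $n$ that are nondegenerate of order $2$. For $n\ge3$, the least length at which the input--output law always determines the dimension is $n^2$. For $n\ge2$, the least length at which it always determines the mode rank is $n^2+n$. Second moments suffice at both lengths.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}(b) and (c). Necessity is Theorem~\ref{thm:lower}, with $r=n-1$ in part (a).
\end{proof}

Other values of $r$ show that approximating the dimension also takes quadratic length. For example, distinguishing dimension $n\ge3$ from dimension $2$ takes exactly $D(n)+3$ steps in the worst case.

Our modes have rank at most one, so the examples need not be controllable or observable along any single switching sequence. Weak controllability and observability can be read in that stronger sense in~\cite{srd}. Under that reading we do not claim exact equality of laws. The next result shows that no bounded number of shorter experiments suffices.

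\begin{proposition}\label{prop:robust}
Take an $L$-equivalent pair constructed in Theorem~\ref{thm:lower}, an integer $N$ and $\gamma>0$. The two mode laws can be changed so that:
\begin{enumerate}
\item[(a)] each system has a mode $A$, of positive probability, with $(A,B)$ controllable and $(C,A)$ observable;
\item[(b)] $\E M$ and $S$ are unchanged, and hence so are mean-square stability, nondegeneracy of order $2$, the mode rank and all matrices $Y_2(a,b)$;
\item[(c)] for any $N$ experiments of length $L$, the laws of the data from the two systems are within total variation distance $\gamma$.
\end{enumerate}
Any test between the two systems based on these data errs on one of them with probability at least $(1-\gamma)/2$.
\end{proposition}

\begin{proof}
Consider one of the systems, with dimension $d$, mode law $\mu$ and support $\mathcal A$. The set $\mathcal A$ contains $0$ and equals $-\mathcal A$. Write $S_A(X)=AXA^\top$. Integrating against $f_\alpha\otimes g_\beta$ shows that the span of the maps $S_A$, $A\in\mathcal A$, contains $X\mapsto\langle H_\beta,X\rangle F_\alpha$. Since $(F_\alpha)$ and $(H_\beta)$ are bases, this span contains every operator on $\Sym_d$.

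Let $\Pi$ be the cyclic shift of $\R^d$. Then $(\Pi,e_0)$ is controllable and $(e_0^\top,\Pi)$ is observable. Write $S_\Pi=\sum_{A\in\mathcal A}c_AS_A$. By averaging we may take $c_A=c_{-A}$. By adjusting the coefficient of the zero mode we may take $\sum_Ac_A=1$. For small $t>0$,
\[
\mu+t\Big(\tfrac12\delta_\Pi+\tfrac12\delta_{-\Pi}-\sum_{A\in\mathcal A}c_A\delta_A\Big)
\]
is a probability law satisfying (a) and (b). It is within $O(t)$ of $\mu$ in total variation. The data involve at most $NL$ modes, so their law changes by $O(NLt)$. Apply this to both systems, whose original data laws agree, and take $t$ small.
\end{proof}

\begin{remark}\label{rem:samples}
At the sufficient length, a bounded number of copies does determine the dimension. Let the JLS be nondegenerate of order $q$, with $L\ge D_q(n)+D_q(n-1)$. Suppose that $\|y_+\|\le\bar y$ for all inputs in $\mathcal U$, and that $\sigma>0$ is a known lower bound on the $(D_q(n-1)+1)$st singular value of $Y=Y_q(a,b)$. The empirical matrix from $N$ copies per input satisfies $\E\|\hat Y-Y\|_F^2\le|\mathcal U|\bar y^{2q}/N$. In Algorithm~\ref{alg:dim}, replace the rank by the number of singular values of $\hat Y$ above $\sigma/2$. By the inequalities of Markov and Weyl, the result is $n$ with probability at least $1-\gamma$ once
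\[
N\ge\frac{4|\mathcal U|\,\bar y^{2q}}{\sigma^2\gamma}.
\]
For $q=2$, the constants $\sigma$ and $\bar y$ can be chosen independently of $t$ in Proposition~\ref{prop:robust}. On that family, with $r=n-1$, the number of copies needed is thus bounded at length $n^2$ and unbounded at length $n^2-1$.
\end{remark}

\section{Conclusion}\label{sec:con}

For orthogonally differentiable JLSs of dimension at most $n$, with $n\ge3$, the state dimension needs experiments of length exactly $n^2$ in the worst case. The mode rank needs exactly $n^2+n$. Second moments attain both lengths, and access to the complete input--output law does not shorten them.

Several questions remain. Our equivalent pairs use $O(n^4)$ modes, and we do not know the optimal length when the number of modes is fixed or equals the mode rank. Example~\ref{ex:two} has two modes, but it only limits the rank formula. We also have not determined the optimal lengths for orders $q\ge3$, or for prescribed ranks of $B$ and $C$ larger than one.

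\end{document}
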